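# MULTI-OBJECTIVE 0-1 PROGRAMMING WITH CENTERED GAUSSIAN COSTS: A SUBEXPONENTIAL BOUND FOR EVERY FEASIBLE SET AND A POLYNOMIAL BOUND FOR MATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the total work needed to generate all efficient solutions of a 0-1 program with a fixed number of linear objectives. The feasible set $X\subseteq\{0,1\}^n$ is arbitrary, and the cost vectors of the variables are independent copies of a centered nondegenerate Gaussian vector. With high probability, $n^{O(\sqrt\Delta)}$ linear optimizations over $X$, without side constraints, are sufficient, where $\Delta\le n$ is the Hamming diameter of $X$. If adjacent vertices of $\operatorname{conv}X$ differ in at most $D$ coordinates, $n^{O(\sqrt{D\log n})}$ are sufficient. For the bases of any matroid the number is polynomial. The same bounds hold for the number of linear programs solved by the recursive ε-constraint method, when its subproblems are handled by best-bound branch and bound over $\operatorname{conv}X$. Two examples show that the square root is optimal for branch and bound, up to logarithmic factors, and that exponentially many optimizations can be necessary when the costs are not centered.

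**Keywords:** Multiple objective programming, Integer programming, Branch and bound, Probabilistic analysis, Matroids

## 1. Introduction

General methods for Multi-Objective Integer Programming (MOIP) solve a sequence of single-objective integer programs (IPs) in which some objectives appear as constraints. These methods are usually compared by counting the IPs. However, the added constraints can turn an easy problem into an NP-hard one, so this count does not bound the work. Our question is how much harder it is to generate the efficient set than to optimize one objective over the same feasible set.

Özlen and Azizoğlu (2009) give a recursive ε-constraint method that solves $O(|E|^{k-1})$ IPs, for $k$ objectives and $|E|$ nondominated points. They leave the complexity of each IP to the specific problem. Klamroth et al. (2015) reduce the count to $O(|E|^{\lfloor k/2\rfloor})$. Two phase methods, such as that of Przybylski et al. (2010), avoid side constraints by ranking the solutions of weighted sum problems. Their work depends on how far the ranking has to go.

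For random costs, Röglin and Teng (2009) and Brunsch and Röglin (2015) show that the expected number of efficient solutions is polynomial for every 0-1 feasible set. This does not tell us how to find them. Beier and Vöcking (2006) and Ackermann et al. (2007) obtain polynomial algorithms for random instances from pseudo-polynomial algorithms. Many easy problems are outside this approach. The closure problem becomes strongly NP-hard with one side constraint (Johnson and Niemi, 1983). For matroids given by an oracle, no pseudo-polynomial algorithm finds a base of prescribed weight (Doron-Arad et al., 2024).

The closest work concerns branch and bound. Building on Dyer and Frieze (1989), Dey et al. (2023) and Borst et al. (2023a, 2023b) prove polynomial tree sizes for the cube $\{0,1\}^n$ with a fixed number of random constraints, under conditions on the right-hand side. Dey et al. (2026) study two-stage packing problems. Frieze and Tkocz (2021) find asymptotically optimal solutions of random budgeted tree and assignment problems.

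In this study we allow any 0-1 feasible set and take the costs to be centered Gaussian. Complete enumeration may examine $n^{\Theta(\Delta)}$ solutions, where $\Delta$ is the Hamming diameter. We show that ranking and branch and bound need only $n^{O(\sqrt\Delta)}$ steps. Hence, whenever linear objectives of arbitrary sign can be optimized in polynomial time, the whole efficient set can be generated in time $2^{O(\sqrt n\log n)}$ with high probability. This covers closures, matroid intersection, stable sets in perfect graphs and totally unimodular 0-1 systems. The bound becomes quasi-polynomial for polytopes with edges of bounded length, and polynomial for matroids, including the spanning trees of any graph. To our knowledge, no subexponential bound was known for general feasible sets, and no polynomial bound for general matroids.

The proof rests on a covering theorem for Gaussian images of arbitrary point sets. It implies that a long list of near-optimal solutions must fill the gaps between the supported points, so that the search can stop.

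Section 2 defines the problem and states the main result. Section 3 proves the covering theorem, and Section 4 applies it to one weighted sum problem. Sections 5 and 6 complete the proof for matroids and for general feasible sets. Section 7 gives two examples, and Section 8 concludes.

## 2. Multi-Objective Binary Programming (MOBP) Problem

Let $X\subseteq\{0,1\}^n$ with $|X|\ge2$, and let $k\ge2$. We consider the problem

$$\text{(MOBP)}\qquad \text{Min } f_1(x),\ \dots,\ \text{Min } f_k(x)\qquad\text{s.t. } x\in X,$$

where $f(x)=\sum_{j=1}^n C_jx_j\in\mathbb R^k$. A solution $x$ is *efficient* if no $x'\in X$ has $f(x')\le f(x)$ and $f(x')\ne f(x)$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

The set $X$ is fixed first. Then $C_1,\dots,C_n$ are drawn independently from $N(0,\Gamma)$, where $\Gamma$ is positive definite. If all solutions have the same number of ones, a common nonzero mean is also allowed, since it only translates $f(X)$.

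To include integer data, we call $\tilde f$ an *$\eta$-rounding* of $f$ if each coefficient is changed, in any way, by at most $\eta$. In particular, $f$ is a rounding of itself.

Let $P=\operatorname{conv}X$. Distances between 0-1 vectors are Hamming distances. Let $\Delta$ be the largest distance in $X$, and $D$ the largest distance between adjacent vertices of $P$. We set

$$\tau=\begin{cases}1&\text{if $X$ is the set of bases of a matroid,}\\ \min\{\sqrt\Delta,\ \sqrt{D\log n}\}&\text{otherwise.}\end{cases}$$

A closed convex set $Z\subseteq\mathbb R^k$ is *free* for $\tilde f$ if $Z-\mathbb R^k_+\subseteq Z$ and the interior of $Z$ contains no point of $\tilde f(X)$. Theorem 2.1 states that a free set reaches only the beginning of some weighted sum ranking.

**Theorem 2.1.** Fix $k$, $\Gamma$ and $A>0$. There are integers $a$ and $C$ such that the following holds for all large $n$ and every $X$. Let $T=\lceil n^{C\tau}\rceil$, and let $\Lambda$ be the set of vectors $\lambda\ge0$ whose coordinates are multiples of $n^{-a}$ and sum to one. With probability at least $1-n^{-A}$, for every $n^{-a}$-rounding $\tilde f$ and every $Z$ free for $\tilde f$, there is a $\lambda\in\Lambda$ such that

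$$\big|\{x\in X:\ \lambda\cdot\tilde f(x)\le\lambda\cdot\tilde f(x')\text{ for some }x'\in P\text{ with }\tilde f(x')\in Z\}\big|\le T. \tag{1}$$

The proof occupies Sections 3 to 6. Unless stated otherwise, implied constants depend only on $k$, $\Gamma$ and $A$. We first give the algorithmic consequences.

**Procedure 2.1. Generating all Efficient Solutions by Ranking**

*Step 0.* Take $\Lambda$ and $T$ from Theorem 2.1. Let $E=\emptyset$.

*Step 1.* For each $\lambda\in\Lambda$, add to $E$ the $\min\{T,|X|\}$ best solutions under $\lambda\cdot\tilde f$.

*Step 2.* Delete the members of $E$ that are dominated by another member. STOP.

By the method of Lawler (1972), each listed solution costs at most $n$ linear optimizations over $X$. The required variable fixings can be imposed by large objective coefficients.

The ε-constraint methods instead solve Constrained Weighted Single Objective (CWSO) problems

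$$\text{(CWSO)}\qquad\text{Min } w\cdot\tilde f(x)\qquad\text{s.t. }\tilde f(x)\le l,\quad x\in X,$$

where $w\ge0$, $w\ne0$ and $l\in(\mathbb R\cup\{\infty\})^k$. By *branch and bound* we mean the usual algorithm that relaxes $X$ to $P$, selects an open node of smallest bound, and branches on any fractional variable.

**Theorem 2.2.** On the event of Theorem 2.1, the following hold for every $n^{-a}$-rounding $\tilde f$.

(i) Procedure 2.1 returns exactly the efficient solutions, using $n^{O(\tau)}$ linear optimizations over $X$.

(ii) For all $w$ and $l$, branch and bound solves the CWSO problem, or proves it infeasible, with at most $2nT+1$ nodes.

(iii) If $n^a\tilde f$ has integer coefficients, the method of Özlen and Azizoğlu (2009) with branch and bound generates all its nondominated points by solving $n^{O(\tau)}$ linear programs.

**Proof.** (i) If $x$ is efficient, then $\tilde f(x)-\mathbb R^k_+$ is free, and (1) shows that $x$ is listed in Step 1. Every other solution is dominated by an efficient one, so Step 2 removes it.

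(ii) Let $z^*$ be the optimal value, with $z^*=\infty$ for an infeasible problem. The set $Z=\{y:y\le l,\ w\cdot y\le z^*\}$ is free. Every branched node is LP-feasible and has bound at most $z^*$, so its LP solution $x'$ satisfies $\tilde f(x')\in Z$. The fixings at this node define a face of $P$. Some vertex $x$ of this face has $\lambda\cdot\tilde f(x)\le\lambda\cdot\tilde f(x')$, and so is counted in (1). A solution agrees with the fixings of at most $n$ branched nodes. Hence at most $nT$ nodes are branched.

(iii) There are at most $|\Lambda|T$ nondominated points. Apart from computing the objective ranges over $P$, the method therefore solves $O((|\Lambda|T)^{k-1})$ CWSO problems, and (ii) applies to each. ■

## 3. Gaussian Covering Problem

Lueker (1998) shows that the subset sums of $L$ random numbers approximate every target in an interval to accuracy $e^{-\Omega(L)}$. Borst et al. (2023b) prove a vector version by Fourier analysis. We need such a statement for families without product structure.

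In this section $G$ is a $d\times n$ matrix of independent standard Gaussians, and constants depend only on $d$. We write $B(r)$ for the Euclidean ball of radius $r$ about the origin of $\mathbb R^d$. A *packing* is a subset $K$ of the unit ball of $\mathbb R^n$ with pairwise Euclidean distances at least $1/2$. Each $z\in K$ carries a nonrandom offset $o_z\in\mathbb R^d$.

Lemma 3.1 shows that many points move closer to the origin.

**Lemma 3.1.** There are constants $w_0\ge8$ and $C_1$ with the following property. Let $w\ge w_0$, and let $K$ be a packing with $|K|\ge e^{C_1w^2}$ and all $|o_z|\le w$. With probability at least $1-e^{-w^2}$, at least $e^{-C_1w^2}|K|$ of its points satisfy $|o_z+Gz|\le w/4$.

**Proof.** Let $\nu$ be the empirical distribution of the points $o_z+Gz$. Let $F=\nu*\psi$, where $\psi$ is a fixed smooth probability density supported in $B(1)$. Put $R=2\sqrt d+2$.

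Each $z$ has $\Pr(|Gz|>2\sqrt d\,w)\le2de^{-2w^2}$. By Markov's inequality, except with probability $O(e^{-2w^2})$, the density $F$ has mass at least $1/2$ in $B(Rw)$. Then

$$\sup_{B(Rw)}F=\Omega(w^{-d}). \tag{2}$$

Let $\alpha\ge8$ be a constant chosen below, and put $C_1=\alpha^2/8$. Split the Fourier inversion integral as $F=F_0+F_1$, where $F_0$ contains the frequencies $|\xi|\le\alpha w$. The separation of $K$ gives

$$\mathbb E|\hat\nu(\xi)|^2\le|K|^{-1}+e^{-|\xi|^2/8}.$$

Since $\hat\psi$ is integrable, $\mathbb E\|F_1\|_\infty=O(e^{-\alpha^2w^2/16})$. Therefore, except with probability $O(e^{-2w^2})$,

$$\|F_1\|_\infty\le\eta:=e^{-\alpha^2w^2/32}. \tag{3}$$

It suffices to show that (2) and (3) imply $\nu(B(w/4))\ge\eta$. Suppose not. Then $F=O(\eta)$ on $B(w/8)$, and hence $|F_0|=O(\eta)$ there.

Let $q=\lceil16e^2R^2\alpha w^2\rceil$, and let $p$ be the Taylor polynomial of $F_0$ of degree $q-1$ at the origin. Expanding the exponential in the inversion integral gives, on $B(Rw)$,

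$$|F_0-p|=O\big((\alpha Rw^2)^q/q!\big)=O\big((16eR)^{-q}\big).$$

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ is bounded by $(2|t|)^q$ for $|t|\ge1$. Applied on lines through the origin, this gives $\sup_{B(Rw)}|p|\le(16R)^q\sup_{B(w/8)}|p|$. Consequently,

$$\sup_{B(Rw)}F=O\big((16R)^q\eta+e^{-q}\big).$$

The number $q$ is linear in $\alpha$, whereas $\log(1/\eta)$ is quadratic. For a large constant $\alpha$, the right side is therefore $O(e^{-w^2})$. This contradicts (2) when $w_0$ is large. ■

We now reveal $G$ in increments of decreasing size, and apply the lemma to each increment.

**Theorem 3.2.** There is a constant $C_2$ with the following property. Let $L\ge1$, and let $K$ be a packing with $|K|\ge e^{C_2L}$ and all $|o_z|\le\sqrt L$. With probability at least $1-e^{-L}$, some $z\in K$ satisfies $|o_z+Gz|\le e^{-L}$.

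**Proof.** Let $J$ and $V$ be integers chosen below, and suppose $|K|\ge e^{2C_1V^2}$. Write $G=\sum_{j=0}^J\sigma_jG_j$, with independent standard Gaussian matrices $G_j$. Here $\sigma_j=2^{-j}\sigma$, and $\sigma\in[1/2,1]$ is chosen so that $\sum\sigma_j^2=1$.

Start with $K_0=K$ and $u_0=\lceil\max\{2\sqrt L,w_0\}\rceil$. At step $j$, let $w_j$ be the least integer $w\ge u_j$ such that at least $e^{-C_1w^2}|K_j|$ points of $K_j$ satisfy

$$\Big|o_z+\sum_{i\le j}\sigma_iG_iz\Big|\le\sigma_jw/4.$$

Let $K_{j+1}$ consist of these points, and put $u_{j+1}=\lceil\max\{w_j/2,w_0\}\rceil$. Thus, before step $j$, the accumulated offsets on $K_j$ have norm at most $\sigma_ju_j$.

Put $\bar w_j=\min\{w_j,V\}$. Let $j^*$ be the first $j$ with $\sum_{i\le j}\bar w_i^2\ge V^2$, or $J$ if there is none. For $j\le j^*$ we have $|K_j|\ge e^{C_1V^2}$. Conditionally on the earlier steps, Lemma 3.1 gives $\Pr(w_j>w)\le e^{-w^2}$ for integers $u_j\le w\le V$. The conditional expectation of $\exp((\bar w_j^2-u_j^2)/4)$ is therefore at most

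$$1+\sum_{w\ge8}e^{(w+1)^2/4-w^2}\le2.$$

By Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_{j\le j^*}(\bar w_j^2-u_j^2)\le4(L+J+1).$$

We have $u_0^2=O(L)$, and $u_j^2\le\bar w_{j-1}^2/2+O(1)$ for $1\le j\le j^*$. Hence $\sum_{j\le j^*}\bar w_j^2=O(L+J)$, with a constant independent of $V$.

Choose $V=O(\sqrt{L+J})$ so that $V^2$ exceeds this bound. Then $j^*=J$ and $w_J<V$, and every point of the nonempty set $K_{J+1}$ has $|o_z+Gz|\le2^{-J}V$. A choice $J=O(L)$ makes this at most $e^{-L}$, and gives $2C_1V^2=O(L)$. ■

## 4. Weighted Sum Problem

We set

$$a=\lceil A\rceil+4k+2,\qquad\varepsilon=n^{2-a},\qquad A'=A+1+a(k-1).$$

An event is *likely* if it fails with probability $O(n^{-A'})$. Since $|\Lambda|=O(n^{a(k-1)})$, a bounded number of likely events can be required for all $\lambda\in\Lambda$ at once.

Fix $\lambda\in\Lambda$ and put $c_j=\lambda\cdot C_j$. These are independent centered Gaussians, whose variance lies between two positive constants. Let $x^0$ be the almost surely unique minimizer of $c\cdot x$ over $X$. The *excess* of $x\in P$ is $s(x)=c\cdot(x-x^0)$. Let $N(s)$ be the number of solutions with excess at most $s$.

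Lemma 4.1 shows that $N$ has no large jumps. Its proof follows the idea of the isolation arguments in Beier and Vöcking (2006) and Röglin and Teng (2009).

**Lemma 4.1.** It is likely that $N(s+2\varepsilon)\le3n^k(N(s)+1)$ for all real $s$.

**Proof.** A *branch* is a subset of $X$ obtained by fixing some coordinates. Its *marks* are the first, second, fourth, eighth, … smallest values of $c\cdot x$ on it. A branch has at most $n+1$ marks.

Suppose the inequality fails at $s$, and let $I=c\cdot x^0+(s,s+2\varepsilon]$. The *load* of a branch is the number of its solutions with excess at most $s+2\varepsilon$. A branch with no mark in $I$ has load at most $M_0=2N(s)$.

Put $M_{j+1}=nM_j+1$. A branch with load above $M_{j+1}$ can be split on some coordinate into two parts, both with load above $M_j$. Otherwise, choose for each coordinate a part with load at most $M_j$. These parts cover all but at most one solution of the branch, which is a contradiction.

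The load of $X$ exceeds $M_k$. We may therefore split $k$ times, on distinct coordinates $i_1,\dots,i_k$, each time continuing in one part. The discarded parts $F_1,\dots,F_k$ and the final part $F$ all have a mark in $I$.

Now fix the coordinates, their values and the indices of these marks. There are at most $(2n)^k(n+1)^{k+1}$ choices. The difference between the marks of $F_j$ and $F$ is $\pm c_{i_j}$ plus a quantity that does not depend on $c_{i_1},\dots,c_{i_j}$. Integrating over $c_{i_1},c_{i_2},\dots$ in this order shows that all $k$ differences are at most $2\varepsilon$ in absolute value with probability $O(\varepsilon^k)$. The total probability is $O(n^{2k+1}\varepsilon^k)=O(n^{-A'})$. ■

A *near tie* is a solution with excess at most $\varepsilon$. Taking $s=-\varepsilon$ in Lemma 4.1 shows that there are likely at most $3n^k$ near ties. Let $\ell_0$ be their largest distance from $x^0$, or $1$ if that distance is zero.

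We use two large constants $C_0$ and $\kappa$, fixed in the next proof. A set $K\subseteq X$ is a *crowd* if, for some $b\in\{0,1\}^n$ and $1\le h\le n$, its members are within distance $h$ of $b$, their pairwise distances are at least $h/4$, and

$$\log|K|\ge\kappa\Big(1+\frac{\ell_0+\operatorname{dist}(b,x^0)}h\Big)\log n. \tag{4}$$

Let $s_1$ be the least $s$ such that the solutions with excess at most $s$ contain a crowd, with $s_1=\infty$ if there is no crowd. Put

$$\rho=C_0\sqrt{\ell_0\log n},\qquad s^*=\min\{\rho,s_1\}.$$

These quantities depend on the costs only through $c$. Lemma 4.2 states that the gaps between the near ties are filled at excess $s^*$.

**Lemma 4.2.** It is likely that, for every convex combination $\bar x$ of near ties, some $x\in X$ satisfies $f(x)<f(\bar x)+(s^*+\varepsilon/2)\mathbf 1$.

**Proof.** Gaussian regression gives $C_j=c_jv+Hg_j$, where $v=\Gamma\lambda/(\lambda^{\mathsf T}\Gamma\lambda)$. The $g_j$ are the columns of a $(k-1)\times n$ standard Gaussian matrix $G$ independent of $c$, and $H$ is a linear bijection from $\mathbb R^{k-1}$ onto $\lambda^\perp$. The norms of $v$, $H$ and $H^{-1}$ are bounded uniformly in $\lambda$. Define the affine map

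$$u(x)=f(x)-f(x^0)-s(x)\mathbf 1=s(x)(v-\mathbf 1)+HG(x-x^0)\in\lambda^\perp.$$

Condition on a vector $c$ with at most $3n^k$ near ties. For large $C_0$, Gaussian tails make it likely that $|u(x)|\le\rho$ for all near ties. Then $|u(\bar x)|\le\rho$. If $s^*=\rho$, the solution $x^0$ has the required property.

Otherwise, choose a crowd $K$ with excesses at most $s^*\le\rho$, and put $\ell=\ell_0+\operatorname{dist}(b,x^0)$. It is likely that $|HG(b-x^0)|\le C_0\sqrt{\ell\log n}$. Hence $u(\bar x)-HG(b-x^0)$ lies in the ball of radius $2C_0\sqrt{\ell\log n}$ in $\lambda^\perp$. Take an $\varepsilon/4$-net of this ball with $n^{O(1)}$ points.

For each $t$ in the net, apply Theorem 3.2 to the packing $\{(x-b)/\sqrt h:x\in K\}$ with offsets

$$H^{-1}\big(s(x)(v-\mathbf 1)-t\big)/\sqrt h.$$

Their norms are $O(\sqrt{(\ell/h)\log n})$. Take $L=C_3(1+\ell/h)\log n$ with $C_3$ large, and set $\kappa=C_2C_3$. By (4), the theorem applies. It is then likely that every $t$ in the net has an $x\in K$ with

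$$|s(x)(v-\mathbf 1)+HG(x-b)-t|<\varepsilon/4.$$

Choosing $t$ closest to $u(\bar x)-HG(b-x^0)$ gives $|u(x)-u(\bar x)|<\varepsilon/2$. Since $s(x)\le s^*$ and $s(\bar x)\ge0$, the claim follows. ■

Through Lemma 4.3 we reduce the main theorem to a counting problem for one objective.

**Lemma 4.3.** Theorem 2.1 holds if, for each $\lambda\in\Lambda$, it is likely that only $n^{O(\tau)}$ solutions have excess less than $s^*$.

**Proof.** With probability at least $1-n^{-A}$, this hypothesis and Lemmas 4.1 and 4.2 hold for all $\lambda\in\Lambda$, and all coefficients of $f$ are at most $\sqrt n$ in absolute value. Lemma 4.1 then gives $N(s^*+\varepsilon)\le T$ for a suitable $C$.

Let $Z$ be free for $\tilde f$. We may assume that $Z$ meets $\tilde f(P)$. Let $d$ be the largest number such that $\tilde f(\bar x)+d\mathbf 1\in Z$ for some $\bar x\in P$. It exists because $Z$ is closed and free, and $P$ is compact.

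The interior of $Z$ is disjoint from $\tilde f(P)+d\mathbf 1$. Separation gives a nonzero $\hat\lambda$ with

$$\hat\lambda\cdot z\le\hat\lambda\cdot(\tilde f(x)+d\mathbf 1)\qquad(z\in Z,\ x\in P). \tag{5}$$

Since $Z-\mathbb R^k_+\subseteq Z$, we have $\hat\lambda\ge0$, and we normalize $\hat\lambda\cdot\mathbf 1=1$. Choose $\lambda\in\Lambda$ within $n^{-a}$ of $\hat\lambda$ in every coordinate. For large $n$ and all $x\in P$,

$$\|\tilde f(x)-f(x)\|_\infty\le\varepsilon/16,\qquad|\hat\lambda\cdot\tilde f(x)-\lambda\cdot f(x)|\le\varepsilon/8.$$

By (5), $\bar x$ minimizes $\hat\lambda\cdot\tilde f$ over $P$. It is therefore a convex combination of near ties for $\lambda$. Lemma 4.2 gives a solution $x$ with $\tilde f(x)<\tilde f(\bar x)+(s^*+5\varepsilon/8)\mathbf 1$. As $Z$ is free, $d<s^*+5\varepsilon/8$.

If $x'\in P$ and $\tilde f(x')\in Z$, then (5) gives $s(x')\le d+\varepsilon/4$. Every solution counted in (1) thus has excess at most $d+3\varepsilon/8\le s^*+\varepsilon$. ■

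Our last tool shows that, when edges are short, one distant solution of small excess produces many. The estimate of the moment generating function is in the style of Chatterjee (2007).

**Lemma 4.4.** Let $x\in X$ be at distance $h\ge1$ from $x^0$. There are at least $\frac12e^{h/(16D)}$ solutions within distance $h$ of $x^0$, with excesses at most $s(x)$ and pairwise distances at least $h/4$.

**Proof.** Fix the coordinates on which $x$ and $x^0$ agree. This gives a face of $P$, whose edges are edges of $P$. Encode the other $h$ coordinates by $\pm1$. The midpoint of $x$ and $x^0$ becomes the origin. Hence every vertex $y$ of the face has a representation

$$-y=\sum_{y'}t(y,y')(y'-y),\qquad t(y,y')\ge0,$$

where $y'$ ranges over its neighbors. Reading this coordinate by coordinate gives $\sum_{y'}t(y,y')\operatorname{dist}(y,y')=h/2$.

Let $\pi$ be a stationary distribution of the continuous-time Markov chain with rates $t(y,y')$. Its generator maps $y$ to $-y$, so $\mathbb E_\pi y=0$.

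Let $w\in\{\pm1\}^h$ and $0<\theta\le1/(2D)$. We use $e^r-1\le r+r^2$ for $|r|\le1$, together with $(w\cdot(y'-y))^2\le4D\operatorname{dist}(y,y')$. The generator applied to $e^{\theta w\cdot y}$ is then at most

$$e^{\theta w\cdot y}\big(-\theta\,w\cdot y+2\theta^2Dh\big).$$

By stationarity, $M(\theta)=\mathbb E_\pi e^{\theta w\cdot y}$ satisfies $M'(\theta)\le2\theta DhM(\theta)$. Thus $M(\theta)\le e^{\theta^2Dh}$. Taking $\theta=1/(4D)$ gives

$$\pi\big(\operatorname{dist}(y,w)\le h/4\big)=\pi(w\cdot y\ge h/2)\le e^{-h/(16D)}.$$

The excess is nonnegative and has mean $s(x)/2$ under $\pi$. So the vertices with excess at most $s(x)$ have mass at least $1/2$. They are covered by the balls of radius $h/4$ around a maximal separated subset, and the bound follows. ■

## 5. Multi-Objective Matroid Problem

Let $X$ be the set of bases of a matroid, and let $B$ be the base $x^0$. We ignore loops and coloops. We take the variance of the $c_j$ to be one, which affects only constants. We use three classical facts (Schrijver, 2003, Chapters 39–42).

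(M1) Adjacent bases differ by one exchange, so $D=2$.

(M2) For every base $B'$ there is a bijection $\phi:B'\setminus B\to B\setminus B'$ such that each $B-\phi(j)+j$ is a base.

(M3) In a matroid with ground set $U$ and rank function $r$, the largest size of a union of two bases is $\min_{S\subseteq U}\big(|U\setminus S|+2r(S)\big)$.

Let $\gamma_j$ be the least excess of a single exchange from $B$ that involves element $j$. By (M2), the excess of $B'$ is at least half the sum of $\gamma_j$ over $B\triangle B'$. Summing over all possible symmetric differences gives, for every $\delta>0$,

$$N(s)\le e^{2s/\delta}\prod_j\big(1+e^{-\gamma_j/\delta}\big)\le\exp\Big(\frac{2s}\delta+\sum_je^{-\gamma_j/\delta}\Big). \tag{6}$$

Put $m=\lceil16(2\kappa\log n+1)\rceil$. Choose $\beta=\Theta(\sqrt{\log n})$ so that all $|c_j|\le\beta$ except with probability $n^{-A'-1}$, and put $\delta_0=1/(20\beta)$. Lemma 5.1 states that the sum in (6) is small unless there is a distant cheap base.

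**Lemma 5.1.** Fix $0<\delta\le\delta_0$. Except with probability $O(n^{-A'-1})$, at least one of the following holds.

(a) Some base $B'$ has $|B'\setminus B|=m$ and excess at most $3\delta m$.

(b) $\sum_je^{-\gamma_j/\delta}=O(m)$.

**Proof.** It suffices to bound the sum over $j\notin B$ when (a) fails. The other part follows from the dual matroid with costs $-c$. Call $j\notin B$ *close* if $\gamma_j\le\delta$.

First condition on $B$ and the costs of its elements, which we may take to lie in $[-\beta,\beta]$. For $j\notin B$, let $\theta_j$ be the largest cost of an element of $B$ in the fundamental circuit of $j$. Optimality of $B$ says exactly that all $c_j\ge\theta_j$. Thus the $\gamma_j=c_j-\theta_j$ are independent, with densities $p_j(t)\propto e^{-\theta_jt-t^2/2}$ on $t\ge0$.

We have $p_j(t)\le p_j(0)e^{\beta t}$ everywhere, and $p_j(t)\ge p_j(0)/2$ on $[0,\delta]$. Hence $\mathbb Ee^{-\gamma_j/\delta}\le4\Pr(\gamma_j\le\delta)$. Chernoff bounds give, with the required probability,

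$$\sum_{j\notin B}e^{-\gamma_j/\delta}=O(\text{number of close elements}+\log n). \tag{7}$$

We count the close elements under a different conditioning. Partition the real line into intervals of length $3\delta$. Three such partitions, shifted by $\delta$, place every cost in the last third of an interval once. So it is enough to fix one partition and count the close elements with costs in last thirds.

Condition on the interval containing each cost, and assume that these intervals meet $[-\beta,\beta]$. Each cost is then independently in the first third of its interval with probability at least $1/4$.

Let $U_1,U_2,\dots$ be the elements in the successive intervals. Let $M_i$, with rank function $r_i$, be the minor on $U_i$ obtained by contracting the earlier sets and deleting the later ones. By the greedy algorithm, $B\cap U_i$ is a base of $M_i$. Conversely, a union of bases of the $M_i$ is a base of the original matroid.

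Let $\nu_i$ be the largest number of exchanges separating two bases of $M_i$. Some base of $M_i$ is at least $\nu_i/2$ exchanges from $B\cap U_i$, and all smaller numbers also occur. An exchange inside $U_i$ costs at most $3\delta$. Hence $\sum\nu_i\ge2m$ implies (a).

Suppose that $\sum\nu_i<2m$. By (M3), we can choose $S_i\subseteq U_i$, depending only on $M_i$, with

$$\nu_i=r_i(S_i)+\big[\,|U_i\setminus S_i|-r_i(U_i)+r_i(S_i)\,\big].$$

The bracket is an upper bound on the number of elements of $U_i\setminus S_i$ outside $B$. Thus fewer than $2m$ close elements lie outside $\bigcup S_i$, and $\sum r_i(S_i)<2m$.

Inside the $S_i$ we use the sampling argument of Karger et al. (1995). Scan each $S_i$ in a fixed order. Call an element *fresh* if it is not spanned in $M_i$ by the previously scanned elements whose costs lie in the first third. Given the past, a fresh element lies in the first third with probability at least $1/4$. This can happen at most $\sum r_i(S_i)<2m$ times. A binomial tail bound shows that there are $O(m)$ fresh elements, with the required probability.

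Finally, let $j\in S_i$ be close, with cost in the last third. Its fundamental circuit contains an element of $B$ of cost at least $c_j-\delta$. Therefore $j$ is not spanned by the elements of cost less than $c_j-\delta$. These include the earlier intervals and the first third of its own, so $j$ is fresh. There are thus $O(m)$ close elements, and (7) gives (b). ■

We can now prove the matroid case of Theorem 2.1, through Lemma 4.3.

**Lemma 5.2.** For a matroid, it is likely that $N(s^*)=n^{O(1)}$.

**Proof.** By (M2), a near tie at least $k$ exchanges from $B$ gives $k$ disjoint pairs of elements whose costs differ by at most $\varepsilon$. This has probability $O((n^2\varepsilon)^k)=O(n^{-A'})$. So it is likely that $\ell_0\le2k$. In that case, by Lemma 4.4 with $h=2m$ and by the choice of $m$, alternative (a) gives a crowd. Hence (a) implies $s^*\le3\delta m$.

Apply Lemma 5.1 to $\delta_0,\delta_0/2,\delta_0/4,\dots$, ending at the first value with $3\delta m\le\varepsilon$. There are $O(\log n)$ values. Alternative (a) fails at the last one, since it would give a near tie $m$ exchanges from $B$.

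Let $\delta$ be the largest value at which (a) fails. If $\delta<\delta_0$, then (a) holds at $2\delta$, and $s^*\le6\delta m$. If $\delta=\delta_0$, then $s^*\le\rho=O(\sqrt{\log n})=O(\delta m)$. In both cases (6) and (b) give $N(s^*)\le e^{O(m)}$. ■

The independent sets of size $r$ are the bases of a truncation. Running Procedure 2.1 for each $r$ therefore also generates the efficient independent sets of any matroid in polynomial time with high probability, for an arbitrary common mean of the costs.

## 6. General Feasible Sets

For an arbitrary $X$, we count solutions by covering them with smaller and smaller balls. Together with Lemma 4.3, the next lemma completes the proof of Theorem 2.1.

**Lemma 6.1.** It is likely that at most $n^{O(\min\{\sqrt\Delta,\sqrt{D\log n}\})}$ solutions have excess less than $s^*$.

**Proof.** Let $W$ be the set of these solutions. It contains no crowd. We may assume that $W$ is nonempty and that there are at most $3n^k$ near ties. Applying Lemma 4.4 to the farthest near tie gives $\ell_0=O(D\log n)$.

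Suppose a member of $W$ has distance $h\ge\max\{\ell_0,\,16D(2\kappa\log n+1)\}$ from $x^0$. Then Lemma 4.4 gives a subset of $W$ satisfying (4) with $b=x^0$, which is impossible. So there is an $\ell$ with

$$\ell_0\le\ell\le\Delta,\qquad\ell=O(D\log n),$$

such that $W$ lies within distance $\ell$ of $x^0$.

Let $b\in W$ and $1\le h\le\ell$. Among the members of $W$ within distance $h$ of $b$, take a maximal set $K$ with pairwise distances at least $h/4$. The balls of radius $h/4$ around $K$ cover these members. Counting all points of the ball gives $|K|\le(n+1)^h$. Since $K$ is not a crowd, we also have $\log|K|\le3\kappa(\ell/h)\log n$.

Start with the ball of radius $\ell$ around $x^0$, and repeat this covering with $h=\ell,\ell/4,\ell/16,\dots$ until the radius is less than one. The final balls are single points, so

$$\log|W|=O(\log n)\sum_h\min\{h,\ell/h\}.$$

The sum splits at $h=\sqrt\ell$ into two geometric series, and is $O(\sqrt\ell)$. ■

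## 7. Two Example Problems

Both examples have $k=2$ and $\Gamma=I$, and $|x|$ denotes the number of ones in $x$. The first shows that the square root cannot be improved for branch and bound.

**Theorem 7.1.** Let $q=\lfloor\sqrt{n/\log n}/100\rfloor$ and $X=\{x:|x|\le q\text{ or }|x|\ge n-q\}$. For large $n$, with probability at least $1/50$, some CWSO problem needs at least $2^q$ nodes under every rule for choosing the branching variable.

**Proof.** Put $F=f(\mathbf 1)$. With probability at least $1/50$, we have $F_1\le-\sqrt n$ and $F_2\ge\sqrt n$, and all coefficients are at most $2\sqrt{\log n}$ in absolute value. The images of the two parts of $X$ are then within $r=\sqrt n/50$ of $0$ and of $F$, respectively, in each coordinate.

Minimize $f_1$ subject to $f_2\le F_2/2$. Only the first part is feasible, so the optimal value is at least $-r$. A node with at most $q$ fixed variables contains a point $x'$ of the first part and a point $x''$ of the second. Their combination $\frac23x'+\frac13x''$ satisfies

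$$f_2\le F_2/3+r\le F_2/2,\qquad f_1\le F_1/3+r<-r.$$

No such node can be pruned, so the tree is complete to depth $q$. ■

Here $D\le\Delta=n$, and linear optimization over $X$ only requires sorting. The second example shows that the general bound does not extend to costs with a nonzero mean.

**Theorem 7.2.** Let the $C_j$ have mean $(100,-100)$, and let $n$ be a multiple of ten. There is a constant $c>0$ such that every algorithm that accesses $X$ only through $e^{cn}$ calls to a linear optimization oracle fails, for some $X$, to return the efficient set with probability $1-o(1)$.

**Proof.** Let $X_0=\{x:|x|\le0.4n\text{ or }|x|\ge0.6n\}$, and let $X=X_0\cup\{z\}$ for a uniformly random $z\in\{0,1\}^n$. With probability $1-o(1)$, we have $0.45n\le|z|\le0.55n$, and in each objective the absolute deviations of the coefficients from their mean sum to at most $n$. Every point of $X_0$ is then worse than $z$ in one objective, so $z$ is efficient.

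Let the oracle answer as it would for $X_0$ whenever that answer is optimal. Fix a query $w$, and let $y$ minimize $w\cdot x$ over the cube. If $y\in X_0$, the answer is unaffected by $z$. Otherwise, by symmetry, suppose $0.5n\le|y|<0.6n$. Flipping the $0.1n$ zeros of $y$ with the smallest $|w_j|$ gives a point of $X_0$. At least $0.3n$ zeros remain. Except with probability $e^{-\Omega(n)}$, the point $z$ differs from $y$ in at least $0.1n$ of them, and so is no better.

For small $c$, the whole run therefore agrees with the run on $X_0$ with probability $1-o(1)$. The output of that run is independent of $z$. It has $z$ as its only point outside $X_0$ with probability at most $2^{-n}$. Averaging gives a fixed $z$ on which the algorithm fails. ■

## 8. Conclusions

We have bounded the whole work of generating an efficient set, including the work inside the constrained subproblems. For a fixed number of centered Gaussian objectives, the bound is subexponential for every 0-1 feasible set, quasi-polynomial when the edges of its polytope have bounded length, and polynomial for matroids. One event of high probability covers all weights and all right-hand sides, so the subproblems may be chosen adaptively.

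The bounds count linear optimizations over $X$ or linear programs over its convex hull. They are running time bounds when these can be solved in polynomial time. We have not optimized the constants in the exponents. The proof uses Gaussian regression, and it does not cover the uniformly distributed costs common in computational studies.

Two questions remain open. The first is whether the polynomial bound for matroids extends to all 0-1 polytopes with edges of bounded length. The second is whether a method other than ranking or variable branching can achieve a quasi-polynomial bound for every feasible set with centered Gaussian costs. Neither example of Section 7 excludes this.
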